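\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\textsc{Opt}}
\newcommand{\strip}{\textsc{Strip Cover}}
\newcommand{\sosc}{\textsc{OnceSC}}
\newcommand{\rr}{\textsc{RoundRobin}}
\newcommand{\bmax}{b_{\max}}
\newcommand{\ball}{\mathrm{Ball}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\bf Set It Once and Lose Almost Nothing:\\
An Asymptotic Approximation Scheme for\\ Set Once Strip Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \textsc{Set Once Strip Cover}, battery-powered sensors must keep an
interval covered for as long as possible, and each sensor receives one
radius and one activation time. The best published approximation ratio
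is $\frac32$, both for this problem and for \strip, where radii may be
reset. We give a polynomial-time algorithm that sets every sensor once
and attains a $1-O((\bmax/B)^{1/7})$ fraction of the optimal lifetime
\emph{with unlimited resets}. Here $\bmax$ is the largest battery and
$B$ is the total charge. We also show that \strip\ is NP-hard under
Turing reductions and has an FPTAS.

We then consider sensors in a $d$-dimensional cube, where radius $\rho$
consumes power $\rho^\alpha$, for fixed $d$ and $\alpha$. The worst-case
advantage of resetting vanishes as $\bmax/B\to0$ if and only if
$\alpha\le d$. In that range the set once problem has an asymptotic
approximation scheme, and it has an efficient PTAS when the number of
distinct battery sizes is bounded. For $\alpha>d$ the advantage is
unbounded, and for $\alpha>d\ge2$ there is no asymptotic scheme unless
$\mathrm P=\mathrm{NP}$.
\end{abstract}

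\noindent\textbf{Keywords}: sensor networks, strip cover, network
lifetime, preemption, approximation schemes.

\section{Introduction}

Consider $n$ stationary sensors that must watch every point of an
interval. Sensor $i$ is located at $x_i\in[0,1]$ and holds a charge
$b_i$. If it is switched on with radius $\rho_i$, it watches
$[x_i-\rho_i,x_i+\rho_i]$ for $b_i/\rho_i$ time units and then dies.
\textsc{Set Once Strip Cover} (\sosc) asks for one radius and one
activation time per sensor that maximize the \emph{lifetime}, the time
until some point is first left unwatched.

Bar-Noy, Baumer and Rawitz~\cite{BBR} introduced this problem and proved
it NP-hard. They showed that \rr, which lets one sensor at a time watch
the whole interval, has approximation ratio exactly $\frac32$. They
asked for better algorithms, for the complexity of the version with
resets, and for extensions to other drain exponents and higher
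dimensions. We address each of these questions.

\paragraph{Motivation.}
A set once schedule needs only one message per sensor, and no hardware
for changing the range during operation. A designer would like to know
how much lifetime this simplicity costs. The guarantee of \rr\ allows a
loss of one third, however large the network is. The case of greatest
interest is a network of many cheap sensors, none of which holds a
noticeable share of the total charge.

\paragraph{Models.}
In \strip\ a radius may be changed any finite number of times. We write
$\opt$ for the optimal set once lifetime and $\opt^*$ for the optimal
lifetime with resets. Both make sense when the sensors lie in the cube
$[0,1]^d$, must cover all of it, and consume $\rho^\alpha$ energy per
time unit at radius $\rho$. The names \sosc\ and \strip\ always refer to
$d=\alpha=1$. Let $B=\sum_i b_i$ and $\bmax=\max_i b_i$.

\paragraph{Related work.}
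Bar-Noy and Baumer~\cite{BB} introduced \strip. For uniformly random
sensors with unit batteries they came within $12\%$ of the upper bound
$2n$ in expectation. The ratio $\frac32$ of~\cite{BBR} holds for both
problems, and no algorithm that divides the sensors into independent
shifts can improve it. For unit batteries, the best schedule of that
restricted kind can be approximated within $\frac{35}{24}$~\cite{BBRduty}.

When the radii are part of the input, Gibson and Varadarajan~\cite{GV}
gave a constant-factor approximation. Buchsbaum et
al.~\cite{Buchsbaum} obtained lifetime
$L/(1+\eps)-O(t_{\max}\eps^{-4}\log n)$, where $L$ is the minimum total
duration available at a point and $t_{\max}$ is the longest duration of
a sensor. This is the closest precedent for our main result. It does not
apply directly, because small batteries do not imply short durations: a
sensor with a tiny radius may be active throughout an optimal schedule.

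Fan et al.~\cite{Fan} studied a single cover of minimum cost. They
proved NP-hardness when powers are chosen from given intervals, and gave
an FPTAS for the sum of radii. Har-Peled and Lee~\cite{HL} gave a PTAS
for weighted covering by fat objects that may be slightly expanded.
Algorithms for weighted covers yield schedules with resets through a
packing linear program~\cite{Berman}, but they do not yield set once
schedules.

We borrow two general ideas. One is to solve a configuration linear
program and fill its configurations greedily, as Kenyon and
R\'emila~\cite{KR} do for strip packing. The other is the shifting
technique of Hochbaum and Maass~\cite{HM}, which we apply to scales.

\paragraph{Our results.}
We show that \strip\ is NP-hard under Turing reductions
(Section~\ref{sec:hard}). Our main result (Section~\ref{sec:line}) is an
algorithm for \sosc, polynomial in the input size and $1/\eps$, whose
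lifetime is at least
\[
(1-\eps)\,\opt^*-O(\bmax/\eps^6).
\]
Thus the asymptotic approximation ratio is $1$, even against schedules
with resets. The key step replaces an arbitrary schedule by one that
lives on a grid whose size depends only on $\eps$, while increasing the
consumption of \emph{each} sensor by a factor of only $1+O(\eps)$.
Nearby sensors then become interchangeable and can work in teams. The
same algorithm gives an FPTAS for \strip\ and closes the $12\%$ gap
of~\cite{BB}.

In Section~\ref{sec:cube} we obtain lifetime
$(1-\eps)\opt^*-f(\eps)\bmax$ for all fixed $\alpha\le d$. This includes
disks in the plane with quadratic drain. In Section~\ref{sec:few} we
obtain $(1-\eps)\opt$, with no additive term, when $\alpha\le d$ and the
number of distinct battery sizes is bounded. In Section~\ref{sec:steep}
we show that $\opt^*/\opt$ is unbounded for $\alpha>d$, and that
approximating $\opt$ within $1.003$ is NP-hard for $\alpha>d\ge2$. Both
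negative results hold for arbitrarily small $\bmax/B$. We do not settle
whether \sosc\ has a PTAS for unrestricted batteries.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Problems.}
Fix $d$ and a rational $\alpha>0$, and let $U=[0,1]^d$. Constants may
depend on $d$ and $\alpha$, and $\eps$ always lies in $(0,1]$. An
instance consists of rational locations $x_i\in U$ and rational charges
$b_i$. Irrational powers that arise in computations are rounded; this
changes lifetimes by a factor arbitrarily close to $1$, and we ignore it.

A \emph{cover} is a vector $\rho\ge0$ such that the closed Euclidean
balls $\ball(x_i,\rho_i)$ of the \emph{active} sensors, those with
$\rho_i>0$, cover $U$. A schedule with resets is a finite list of covers
with durations. A \emph{random cover} is a finitely supported
distribution on covers. Dividing the durations by their sum shows that
lifetime $T$ is achievable with resets if and only if some random cover
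satisfies
\begin{equation}\label{eq:random}
\E[\rho_i^\alpha]\le b_i/T\qquad\text{for every }i.
\end{equation}

\paragraph{Maximum lifetime.}
For $\alpha\le d$ both optima are proportional to the total charge.

\begin{observation}\label{obs:bounds}
If $\alpha\le d$, then $d^{-\alpha/2}B\le\opt\le\opt^*\le2^\alpha B$.
\end{observation}
\begin{proof}
For the lower bound, use the sensors one after another with radius
$\sqrt d$. By volume, every cover has $\sum_i(2\rho_i)^d\ge1$, and hence
$\sum_i(2\rho_i)^\alpha\ge1$. Now sum~\eqref{eq:random} over $i$.
\end{proof}

\paragraph{Grid schedules.}
Let $m$ be a positive integer. The \emph{sites} are the points of $U$
whose coordinates are multiples of $1/m$. Each sensor $i$ belongs to a
nearest site $p(i)$, and $B_p$ is the total charge belonging to $p$.

A \emph{post} is a pair $(p,r)$, where $p$ is a site and $r$ is a
multiple of $1/m$ in $(d/m,2d]$. It \emph{guards} $\ball(p,r-d/m)$. Any
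sensor of $p$ that uses radius $r$ covers this ball. Conversely, rounding
$\rho+2d/m$ up to a multiple of $1/m$ and capping it at $2d$ gives the
following.

\begin{observation}\label{obs:snap}
For every sensor $i$ and every $\rho>0$, some post $(p(i),r)$ with
$r\le\rho+3d/m$ guards all of $\ball(x_i,\rho)\cap U$.
\end{observation}

A \emph{grid cover} is a set of posts that together guard $U$. A
\emph{grid schedule} is a sequence of \emph{phases}, each consisting of
a grid cover and a duration. In a phase of duration $t$, each post
$(p,r)$ draws $tr^\alpha$ from site $p$. The total drawn from $p$ may
not exceed $B_p$. We staff each post with a team that runs \rr.

\begin{lemma}\label{lem:teams}
A grid schedule of length $T$ with $K$ phases can be converted in
polynomial time into a set once schedule with lifetime at least
$T-Km^\alpha\bmax$.
\end{lemma}
\begin{proof}
Let $h=m^\alpha\bmax$. No sensor lasts longer than $h$ at any post.
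Discard the phases of duration at most $h$, and shorten the others by
$h$. Consider a post $(p,r)$ in a phase of original duration $t$.
Activate unused sensors of $p$ one after another, with radius $r$, until
they have lasted for time at least $t-h$. Together they last for time at
most $t$, so their total charge is at most $tr^\alpha$. These allowances
add up to at most $B_p$. Hence $p$ never runs out of sensors.
\end{proof}

\section{Strip Cover Hardness Result}
\label{sec:hard}

The reduction for \sosc\ in~\cite{BBR} relies on batteries being
indivisible. With resets they are not, so we encode \textsc{Partition}
in the locations. We use the following result~\cite[Section~4.3]{GLS}.
Suppose that a compact convex set is given by a membership oracle,
together with a ball inside it and a ball containing it. Then the
minimum of a rational linear function over the set can be approximated
within $\xi$ in time polynomial in the input length and $\log(1/\xi)$.

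\begin{theorem}\label{thm:hard}
\strip\ is NP-hard under polynomial-time Turing reductions.
\end{theorem}
\begin{proof}
Let positive integers $a_1,\dots,a_k$ be an instance of
\textsc{Partition}. Put $A=\sum_ja_j$, $M=3A$, and
$L=2M\sum_{j=1}^k(-1)^{k-j}3^j$. For each $j$, place a pair of sensors
at $3^jM\pm a_j$. We first study the minimum $\nu$ of $\sum_i\rho_i$
over covers of $[0,L]$. We have $\nu\ge L/2$, with equality exactly when
some cover tiles $[0,L]$.

Suppose that a tiling has centers $y_1<\dots<y_t$. Each endpoint is the
reflection of the preceding one in a center, so
$L/2=y_t-y_{t-1}+\cdots\pm y_1$. If both sensors of a pair are used,
they are consecutive and their terms $3^jM$ cancel. Therefore
$L/2=M\sum_jc_j3^j+E$, where $c_j\in\{-1,0,1\}$ and $|E|\le2A<M$. Since
$M$ divides $L/2$, we get $E=0$. Balanced ternary representations are
unique, so $c_j=(-1)^{k-j}$. Thus exactly one sensor of each pair is
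used, and $E=\sum_j\pm a_j=0$ gives a partition.

Conversely, suppose that $\sum_js_ja_j=0$ with $s_j=\pm1$. Let
$y_j=3^jM+(-1)^{k-j}s_ja_j$, $e_0=0$, and $e_j=2y_j-e_{j-1}$. Then
$e_k=L$ and $y_j-e_{j-1}\ge3^{j-1}M-2A>0$. So the intervals
$[e_{j-1},e_j]$ form a tiling.

Next, $\nu$ is an integer. Indeed, a cover with centers $y_1<\dots<y_t$
and no redundant interval satisfies
\[
\rho_1\ge y_1,\qquad \rho_l+\rho_{l+1}\ge y_{l+1}-y_l\quad(l<t),\qquad
\rho_t\ge L-y_t,
\]
and every nonnegative solution of this system is a cover. The ones in
each row are consecutive, so the system is totally unimodular. Hence
$\nu\ge L/2+1$ if there is no partition.

Finally, scale the locations to $[0,1]$, and let $P$ be the set of
$b\in[0,3]^n$ for which $\opt^*\ge1$. By~\eqref{eq:random}, $b\in P$
exactly when $b$ dominates a convex combination of covers. So $P$ is
compact and convex, it contains $[1,3]^n$, and the minimum of
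$\sum_ib_i$ over $P$ is $\nu/L$. An algorithm for \strip\ is a
membership oracle for $P$. Approximating the minimum within $1/(4L)$
solves \textsc{Partition}.
\end{proof}

\section{Round Robin in Teams}
\label{sec:line}

In this section $d=\alpha=1$. We set $\delta=\eps^2/4$ and
$m=\lceil12/\eps^3\rceil$. The proof has three steps. We first make each
cover extend a distance $\delta$ past both endpoints. We then blur it
over a distance $\delta$, which makes rounding to the grid cheap.
Finally, we compute a grid schedule with few phases and apply
Lemma~\ref{lem:teams}.

\subsection{Extending a Cover Past the Endpoints}

The leftmost active sensor may be too weak to extend its range by
$\delta$. We therefore share this task among the sensors at all
distances from the endpoint.

\begin{lemma}\label{lem:overhang}
If $\rho$ covers $[0,L]$ with $L\ge1$, then some random cover $\sigma$
of $[-\delta,L]$ has $\E[\sigma_i]\le(1+\eps)\rho_i$ for every $i$.
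\end{lemma}
\begin{proof}
Switch off redundant sensors, and number the rest $1,\dots,k$ from left
to right. Let $0<e_1<\dots<e_k$ be their right endpoints, and let
$e_0=0$. Interval $i$ starts at or before $e_{i-1}$, so
$2\rho_i\ge e_i-e_{i-1}$. Put
\[
a_i=\sqrt{e_i+\delta},\qquad u_i=(1+\eps)a_0/a_i,\qquad
q_i=\max\{u_i-\eps,0\}.
\]
The sequence $q_i$ is nonincreasing and $q_0=1$. Also $q_k=0$, since
$u_k\le2\sqrt\delta=\eps$.

Choose $J\in\{1,\dots,k\}$ with $\Pr[J>i]=q_i$. Switch off sensors
$1,\dots,J-1$, and increase the radius of $J$ by $e_{J-1}+\delta$. The
result $\sigma$ covers $[-\delta,L]$, and
$\E[\sigma_i]=(1-q_i)\rho_i+(q_{i-1}-q_i)a_{i-1}^2$. The second term is
at most
\[
(u_{i-1}-u_i)a_{i-1}^2=u_i\,a_{i-1}(a_i-a_{i-1})
\le u_i\,\frac{a_i^2-a_{i-1}^2}{2}\le(q_i+\eps)\rho_i.\qedhere
\]
\end{proof}

\subsection{Reduction to a Grid}

The sites divide $[0,1]$ into $m$ cells. Consider the following linear
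program, with a variable $z_{p,r}\ge0$ for each post:
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{maximize }T\text{ subject to}\quad
&\textstyle\sum_r r\,z_{p,r}\le B_p&&\text{for every site }p,\\
&\textstyle\sum_{(p,r)\text{ guards }Q}z_{p,r}\ge T&&\text{for every cell }Q.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:blur}
The value of~\eqref{eq:lp} is at least $\opt^*/(1+\eps)^3$.
\end{lemma}
\begin{proof}
Start from~\eqref{eq:random}, and apply Lemma~\ref{lem:overhang} and
then its mirror image. We obtain a random cover $\sigma$ of
$[-\delta,1+\delta]$ with $\E[\sigma_i]\le(1+\eps)^2b_i/\opt^*$. Fix an
outcome $\sigma$, and define
\[
f_i(y)=\frac1{2\delta}\,
\bigl|[x_i-\sigma_i,x_i+\sigma_i]\cap[y-\delta,y+\delta]\bigr|.
\]
Then $\sum_if_i(y)\ge1$ on $[0,1]$. The function $f_i$ is symmetric about
$x_i$ and nonincreasing in $|y-x_i|$. Its integral is $2\sigma_i$, and
its maximum $H_i$ is at most $\sigma_i/\delta$. So for $0<s<H_i$ the set
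$\{f_i\ge s\}$ is an interval centered at $x_i$, and its radius $R_i(s)$
satisfies $\int_0^{H_i}R_i(s)\,ds=\sigma_i$.

For each $i$ and $s$, give weight $ds$ to the post that
Observation~\ref{obs:snap} assigns to this interval. The posts guarding
a point $y\in[0,1]$ receive total weight at least $\sum_if_i(y)\ge1$. A
post that guards the midpoint of a cell guards the whole cell. The
energy charged to site $p(i)$ on behalf of sensor $i$ is at most
\[
\int_0^{H_i}\Bigl(R_i(s)+\frac3m\Bigr)ds
\le\sigma_i+\frac{3\sigma_i}{\delta m}\le(1+\eps)\sigma_i.
\]
Average the weights over $\sigma$ and multiply them by
$\opt^*/(1+\eps)^3$. The result is feasible for~\eqref{eq:lp} and has
the required value.
\end{proof}

\begin{lemma}\label{lem:flow}
A grid schedule with at most $3m$ phases, whose length is the value
of~\eqref{eq:lp}, can be computed in time polynomial in the input size
and $m$.
\end{lemma}
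\begin{proof}
There are $2m+1$ constraints, so a basic optimal solution $(z,T)$ uses
at most $2m$ posts. Build a network on the sites. For each post used,
add an arc of capacity $z_{p,r}$ from the leftmost to the rightmost site
that it guards. Add an arc of infinite capacity from each site to its
left neighbor.

The source side of any finite cut between $0$ and $1$ is a prefix of the
sites. The capacity of such a cut is the total weight guarding one cell,
which is at least $T$. Hence there is a flow of value $T$ from $0$ to
$1$. The network has at most $3m$ arcs, so after removing cycles the
flow decomposes into at most $3m$ paths. The posts on each path form a
grid cover, and we use the flow on the path as its duration.
\end{proof}

\subsection{Combining the Steps}

\begin{theorem}\label{thm:main}
There is an algorithm for \sosc, polynomial in the input size and
$1/\eps$, with lifetime at least $(1-\eps)\opt^*-O(\bmax/\eps^6)$. In
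particular, lifetime $\bigl(1-O((\bmax/B)^{1/7})\bigr)\opt^*$ can be
attained in polynomial time.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:blur}, \ref{lem:flow} and~\ref{lem:teams} give lifetime
at least $(1-3\eps)\opt^*-3m^2\bmax$. Replace $\eps$ by $\eps/3$. For
the second claim take $\eps=\Theta((\bmax/B)^{1/7})$, and use
$\opt^*\ge B$ and $B/\bmax\le n$.
\end{proof}

\begin{corollary}
For $n$ independent uniformly random sensors with unit batteries and
fixed $\eps$, the expected lifetime of this algorithm is at least
$(2-O(\eps))n$ for all large $n$.
\end{corollary}
\begin{proof}
The instance $x_i=(2i-1)/(2n)$ has $\opt^*=2n$. With probability tending
to $1$, each site of the random instance has at least $1-\eps$ times the
charge it has in that instance. In this event~\eqref{eq:lp} has value
$(2-O(\eps))n$, by Lemma~\ref{lem:blur}. The loss $3m^2$ does not depend
on $n$.
\end{proof}

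\subsection{Strip Cover}

A few resets remove the additive term for arbitrary batteries.

\begin{theorem}
\strip\ has an FPTAS. Its schedule uses $O(\eps^{-6})$ settings in total
beyond the first setting of each sensor.
\end{theorem}
\begin{proof}
Take the grid schedule of Lemma~\ref{lem:flow}, keeping only the largest
post of each site in each phase. Let each site spend its batteries one
after another. A sensor needs a further setting only if it is in use
when a phase ends. This happens at most once per site and phase, so at
most $3m(m+1)$ times. The lifetime is at least $\opt^*/(1+\eps)^3$.
\end{proof}

\section{Higher Dimensions and Other Exponents}
\label{sec:cube}

Lemma~\ref{lem:flow} is special to intervals: a fractional cover by
disks need not decompose into covers. We therefore remove the small
balls from each cover directly.

\begin{lemma}\label{lem:coarse}
For all $\eps,s_0\in(0,1]$ there is $\theta\in(0,s_0]$, depending only
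on $d$, $\eps$ and $s_0$, with the following property. For every cover
$\rho$ there is a random cover $\sigma$ such that, for every $i$:
\begin{enumerate}
\item[(i)] $\sigma_i=0$ or $\sigma_i\ge\max\{\theta,\rho_i\}$;
\item[(ii)] $\E[\sigma_i^\alpha]\le(1+\eps)\rho_i^\alpha$ for every
$0<\alpha\le d$;
\item[(iii)] if $\rho_i\ge s_0$, then always $\sigma_i\le(1+\eps)\rho_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\omega$ be the volume of the unit ball. By the Vitali covering
theorem and compactness, the unit cube is covered by finitely many balls
$\ball(v_k,a_k)$ with $a_k\le1$ and $\omega\sum_ka_k^d<1+\eps/2$. Put
$C=2d$. Choose $\delta\in(0,\frac14]$ and then an integer $q\ge8$ such
that
\[
\omega\sum_k(a_k+\delta)^d\le1+\frac\eps2,\qquad
\Bigl(1+\frac C{q\delta}\Bigr)^d\le1+\frac\eps2.
\]
Let $A=\max\{(1+C/\delta)^d,\,2+\omega(C+\delta)^d\}$ and
$K=\lceil4A/\eps\rceil$. Fix $j\ge0$ with $q^{-j}\le s_0$. Pick a scale
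$s$ uniformly from $\{q^{-j-1},\dots,q^{-j-K}\}$, and a shift $u$
uniformly from $[0,s)^d$. Define the ring
$R_s=[s,1-s)^d\setminus[2s,1-2s)^d$. We issue two kinds of
\emph{requests}:
\begin{itemize}
\item $\ball(y,sa_k)$, for each $k$ and each
$y\in(u+sv_k+s\mathbb Z^d)\cap U$;
\item $\ball(y,Cs)$, for each $y\in(u+s\mathbb Z^d)\cap R_s$.
\end{itemize}

The requests cover $U$. Without the restriction $y\in U$, those of the
first kind would cover $\mathbb R^d$. Their radii are at most $s$, so
with the restriction they still cover $[s,1-s]^d$. Now divide $U$ into
cubes of side $s$. Each cube at the boundary touches a cube of $R_s$,
which contains a point of $u+s\mathbb Z^d$. Since $C\ge2\sqrt d$, the
request of the second kind at that point covers the boundary cube.

Hand each request to the first active sensor whose ball contains its
center. Call an active sensor \emph{small} if $\rho_i<\delta s$. A small
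sensor with no request is switched off. Any other small sensor gets
radius $\delta s$ plus the largest radius among its requests. An active
sensor that is not small gets radius $\rho_i+Cs$. Inactive sensors stay
off. Each sensor now covers all its requests, so the result $\sigma$ is
a cover. It takes finitely many values, and (i) holds with
$\theta=\delta q^{-j-K}$.

By (i), the ratio $\sigma_i/\rho_i$ of an active sensor is either $0$ or
at least $1$. So it suffices to prove (ii) for $\alpha=d$. Condition on
$s$. If $i$ is not small, then $\sigma_i^d\le A\rho_i^d$. If moreover
$\rho_i\ge q\delta s$, then $\sigma_i^d\le(1+\eps/2)\rho_i^d$. This also
proves (iii), since $s_0\ge qs$. Suppose that $i$ is small. The expected
number of points that each shifted lattice has in its ball is
$\omega\rho_i^d/s^d$. Therefore
\[
\E[\sigma_i^d\mid s]\le\omega\rho_i^d\Bigl(\sum_k(a_k+\delta)^d
+(C+\delta)^d\cdot\mathbf 1[\ball(x_i,\rho_i)\text{ meets }R_s]\Bigr).
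\]

Thus $\E[\sigma_i^d\mid s]$ is always at most $A\rho_i^d$, and it is at
most $(1+\eps/2)\rho_i^d$ except in two cases. The first is
$\delta s\le\rho_i<q\delta s$, which holds for at most one scale. The
second is that $i$ is small and its ball meets $R_s$. Then the distance
from $x_i$ to the boundary of $U$ lies in $[s/2,3s]$, which also holds
for at most one scale. Averaging over $s$ gives
$\E[\sigma_i^d]\le(1+\eps/2+2A/K)\rho_i^d\le(1+\eps)\rho_i^d$.
\end{proof}

\begin{theorem}\label{thm:cube}
Let $\alpha\le d$. There is a function $f$ such that a set once schedule
with lifetime at least $(1-\eps)\opt^*-f(\eps)\bmax$ can be computed in
time $f(\eps)$ times a polynomial in the input size. In particular,
$\opt/\opt^*\to1$ uniformly as $\bmax/B\to0$.
\end{theorem}
\begin{proof}
Take $\theta$ from Lemma~\ref{lem:coarse} with $s_0=1$, and let
$m=\lceil3d/(\eps\theta)\rceil$. Apply the lemma to each cover of an
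optimal schedule with resets, and then apply Observation~\ref{obs:snap}
to each ball. The latter step multiplies radii by at most $1+\eps$.
Hence some grid schedule has length at least
$\opt^*/(1+\eps)^{\alpha+1}$.

The number of grid covers depends only on $\eps$. List them, and find a
longest grid schedule by a linear program with one variable per grid
cover and one constraint per site. Apply Lemma~\ref{lem:teams} and
rescale $\eps$. The last claim follows from
Observation~\ref{obs:bounds}.
\end{proof}

\section{Few Battery Sizes}
\label{sec:few}

We now allow individual sensors to hold a large share of the charge. The
benchmark must then be $\opt$, since even a small instance can have
$\opt<\opt^*$. The no-instances of the reduction in~\cite{BBR} are
examples.

\begin{theorem}\label{thm:few}
Let $\alpha\le d$. If the charges take at most $k$ distinct values, of
arbitrary magnitudes, then a set once schedule with lifetime at least
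$(1-\eps)\opt$ can be computed in time $f(k,\eps)$ times a polynomial in
the input size.
\end{theorem}
\begin{proof}
Normalize $B=1$ and put $c=d^{-\alpha/2}$, so that
$c\le\opt\le2^\alpha$. For every $\mu\in(0,1]$ we find
$\mu'\in(0,\mu)$, depending only on $\mu$ and $\eps$, and an algorithm
that works when no charge lies in $[\mu',\mu)$. This suffices. Iterating
$\mu\mapsto\mu'$ from $\mu=1$ gives $k+1$ disjoint ranges, and one of
them contains no charge.

Call a sensor \emph{big} if $b_i\ge\mu$. There are at most $1/\mu$ big
sensors. In an optimal set once schedule we may assume that each sensor
used has radius at most $\sqrt d$. By increasing its radius if
necessary, we may also assume that it lasts for time at most $\opt$. A
big sensor that is used therefore lasts for time at least $c\mu$, and
has radius at least $s_0=\mu^{1/\alpha}/2$.

Take $\theta$ from Lemma~\ref{lem:coarse} for this $s_0$, and let
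$m=\lceil3d/(\eps\theta)\rceil$. Give each big sensor a private copy of
its site. Divide time into slots of length $\gamma=\eps c\mu$. Within
each of the first $\lfloor\opt/\gamma\rfloor$ slots, replace the covers
of the optimal schedule by mixtures of grid covers, as in
Theorem~\ref{thm:cube}.

By (iii), a big sensor of radius $\rho_i$ can use one fixed post of
radius at most $(1+2\eps)\rho_i$ in all these grid covers. Keep that
post present throughout every slot that meets the sensor's active
period. This adds at most $2\gamma$ to its duration, a factor of at most
$1+2\eps$. We obtain a grid schedule that is feasible if all charges are
multiplied by $\lambda=(1+2\eps)^{\alpha+1}$. In it, each big sensor
holds one post during a run of consecutive slots, possibly empty, and is
otherwise off.

The algorithm tries every number of slots up to $2^\alpha/\gamma$, and
every choice of posts and runs for the big sensors. For each guess it
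solves a linear program. There is one variable for each slot and each
grid cover that agrees with the guess in that slot. The durations in a
slot must sum to $\gamma$, and each site may spend at most $\lambda$
times its charge. Take a longest feasible guess and divide all durations
by $\lambda$. The number of guesses and the number of phases are at most
some $K=K(\mu,\eps)$.

Choose $\mu'<\mu$ with $Km^\alpha\mu'\le\eps c$. All sensors that are not
big have charge below $\mu'$. Staff their posts as in
Lemma~\ref{lem:teams}, shortening each phase by $m^\alpha\mu'$. Each big
sensor still serves consecutive phases, which have only become shorter,
so it is set once. The lifetime is at least
$(\opt-\gamma)/\lambda-\eps c=(1-O(\eps))\opt$. Rescale $\eps$.
\end{proof}

\section{Steep Drain}
\label{sec:steep}

In this section $\alpha>d$. A fine grid of sensors can then cover most
of $U$ with negligible total charge. This lets us confine the problem to
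finitely many points.

\subsection{Reduction from Covering Targets}

A \emph{gadget} is a finite set of sensors and a finite set of
\emph{targets} in $\mathbb R^d$. A schedule for a gadget has to cover
only the targets. Scaling lengths by $\lambda$ and charges by
$\lambda^\alpha$ preserves all durations.

\begin{lemma}\label{lem:embed}
Given a gadget, an integer $N$, and numbers $T_0,\rho_0>0$ and
$\eta\in(0,1)$, one can build an instance on $U$ that contains $N$
scaled copies of the gadget, has $\bmax\le\min\{B,1\}/N$, and satisfies
the following.
\begin{enumerate}
\item[(a)] A gadget schedule with lifetime $T\le T_0$, whose nonzero
radii are at least $\rho_0$, yields a schedule for $U$ with lifetime
$(1-\eta)T$. If the former is set once, then so is the latter.
\item[(b)] In any schedule, each target of a copy is covered by sensors
outside that copy for total time at most $\eta$.
\end{enumerate}
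The construction takes polynomial time if $N$, $T_0$, $\rho_0$ and
$\eta$ are fixed and the gadget has unit charges and polynomial
diameter.
\end{lemma}
\begin{proof}
Let $B_0$ be the total charge of the gadget. Take $\lambda$ so small
that $N$ scaled copies fit in $U$ at mutual distance at least $1/(2N)$,
and that $NB_0\lambda^\alpha(2N)^\alpha\le\eta/2$. The other copies then
cover a target for time at most $\eta/2$.

Let $\kappa=\lambda\rho_0\eta/\alpha$. Take a grid in $U$ of spacing
$g$, where $1/g$ is an integer and $dg\le\kappa/2$. Add a sensor with
charge $T_0(dg)^\alpha$ at each grid point whose distance from all
targets is at least $\kappa/2$. These sensors cover a target for total
time at most $(2/g)^dT_0(2dg/\kappa)^\alpha$. Since $\alpha>d$, this is
at most $\eta/2$ for small $g$, which proves (b). For small $g$ the
largest charge belongs to the copies, which gives the bound on $\bmax$.
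Under the stated conditions, $1/\lambda$ and $1/g$ can be chosen
polynomially bounded.

For (a), run the added sensors with radius $dg$. They cover every point
farther than $\kappa$ from all targets until time $T_0$. Run the gadget
schedule in each copy with all nonzero radii increased by $\kappa$. This
covers the remaining points. It multiplies power by at most
$(1+\eta/\alpha)^\alpha\le1/(1-\eta)$, so it suffices to multiply all
times by $1-\eta$.
\end{proof}

\subsection{The Advantage of Resetting}

\begin{theorem}\label{thm:gap}
If $\alpha>d$, then for every $N$ the ratio $\opt^*/\opt$ is unbounded
on instances with $\bmax\le B/N$.
\end{theorem}
\begin{proof}
On a line, place sensor $j$ at $4^j$ with charge $4^{j\alpha}$, for
$j=1,\dots,k$. The targets are $0$ and the $k$ sensor locations. Choose
$\rho_0$ with $k\rho_0^\alpha\le1$. With resets, the sensors take turns
covering $0$, each for time $\frac12$, and use radius $\rho_0$
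otherwise. This gives lifetime $k/2$. Apply Lemma~\ref{lem:embed} with
$T_0=k/2$ and $\eta=\frac12$. Then $\opt^*\ge k/4$.

Consider one copy in a set once schedule. If none of its sensors reaches
a target other than its own location, then target $0$ is covered for
time at most $\eta$. Otherwise, let $j$ be the largest index of a sensor
that does. No sensor $l>j$ reaches target $4^j$. Any sensor $l\le j$
that reaches it has radius at least $\frac34\cdot4^j$; for $l=j$ this
follows from the choice of $j$. So that target is covered for time at
most
$\eta+(4/3)^\alpha\sum_{l\le j}4^{(l-j)\alpha}\le\eta+2(4/3)^\alpha$.
This bound does not depend on $k$.
\end{proof}

\subsection{Hardness of Approximation}

\begin{theorem}\label{thm:apx}
Let $\alpha>d\ge2$ and fix $N$. It is NP-hard to approximate $\opt$
within a factor of $1.003$ on instances with $\bmax\le B/N$. Moreover,
unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees
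a set once lifetime of $0.999\,\opt-O(\bmax)$.
\end{theorem}
\begin{proof}
We reduce from 3-colorability of planar graphs, which is
NP-complete~\cite{GJS}. Let $\eta=10^{-4}$. A planar graph has a
visibility representation on an integer grid of polynomial size,
computable in polynomial time~\cite{TT}. The vertices are disjoint
horizontal segments. Each edge is a vertical segment that joins the
segments of its endpoints and meets no other horizontal segment. By
refining the grid, extending the horizontal segments and shifting the
edges slightly, we may assume that the edges have distinct abscissas and
end in the interiors of horizontal segments. Call these ends
\emph{junctions}. Multiply all coordinates by $D$, a multiple of $8$
that is a sufficiently large constant times the number of segments.

\emph{The gadget.}
Put \emph{stations} along each horizontal segment at spacing $2$. A
station holds two unit-charge sensors if its abscissa is divisible by
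$4$, and one otherwise. Divide a vertical segment of length $\ell$ by
stations into $\ell/2+1$ equal steps. Starting at each of its junctions,
let the numbers of sensors alternate $2,1,2,\dots$ up to the middle
step. That step then lies between two double stations.

Put a target at the midpoint of every step, horizontal or vertical. We
say that the stations at the ends of the step \emph{flank} it. The
middle target of an edge is \emph{special}. All other targets are
\emph{regular} and are flanked by exactly three sensors. Apply
Lemma~\ref{lem:embed} with $T_0=3$ and $\rho_0=1$.

\emph{Colorable graphs.}
Take a proper coloring by $\{0,1,2\}$. Give the color of a vertex to the
stations on its segment and on the adjoining halves of its edges. Use
radius $1$ everywhere. A single station of color $a$ activates its
sensor at time $a$. A double station of color $a$ activates its sensors
at the other two times. All targets are covered until time $3$, so
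$\opt\ge3(1-\eta)$.

\emph{A distance estimate.}
For a station $s$, let $r(s)$ be its distance to the nearest target that
it does not flank. We claim that $s$ flanks a regular target $y$ with
\begin{equation}\label{eq:phi}
\Phi(s,y):=r(s)^{-2}+\sum_{s'\text{ not flanking }y}|s'-y|^{-2}<0.97,
\end{equation}
where the sum is over stations. Treating vertical steps as having length
$2$ changes $\Phi$ by a factor $1+O(1/D)$. A segment at distance
$\Omega(D)$ contributes $O(1/D)$. By the choice of $D$, it suffices to
prove the bound $0.96$ with these two effects ignored. Put
\[
\Lambda=\sum_{j\ge1}\frac1{(2j+1)^2}<0.234,\qquad
F(a)=\sum_{j\ge1}\frac1{4j^2+a^2}
=\frac{\pi}{4a}\coth\frac{\pi a}2-\frac1{2a^2}.
\]
Then $F(1)<0.357$, $F(3)<0.207$ and $F(5)<0.138$. If $s$ is farther than
$D/4$ from all junctions, any regular target that it flanks has
$\Phi\le\frac19+2\Lambda$. Otherwise, put the nearby junction at the
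origin with its edge pointing up, and choose $y$ as follows.
\[
\begin{array}{lll}
s&y&\text{upper bound on }\Phi\\\hline
(0,0)&(1,0)&1/9+2\Lambda+F(1)<0.94\\
(\pm2j,0),\ j\ge1&(\pm(2j+1),0)&1/5+2\Lambda+F(3)<0.88\\
(0,2)&(0,3)&1/5+\Lambda+1/9+2F(3)<0.96\\
(0,2j),\ j\ge2&(0,2j+1)&1/9+2\Lambda+2F(5)<0.86
\end{array}
\]
This proves~\eqref{eq:phi}.

\emph{Recovering a coloring.}
Suppose that a set once schedule has lifetime greater than $2.99$, and
consider one copy of the gadget. A sensor of the copy that reaches a
target has radius at least $1-O(1/D)$, so it lasts for time at most
$1+\eta$. Call a sensor \emph{wide} if it reaches a target of the copy
that its station does not flank.

Let $w$ be the largest number of wide sensors at any station, attained
at $s$, and suppose that $w\ge1$. Take $y$ as in~\eqref{eq:phi}. Each
wide sensor at $s$ lasts for time at most
$r(s)^{-\alpha}\le r(s)^{-2}$. At most $w$ sensors of each non-flanking
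station $s'$ reach $y$, each for time at most $|s'-y|^{-2}$. So $y$ is
covered for time at most
\[
(3-w)(1+\eta)+0.97w+\eta<2.99,
\]
a contradiction. Hence no sensor is wide.

The three sensors flanking a regular target therefore cover it during
all of $[0,3]$ except for time at most $0.01+\eta$. Let their activation
times be $\tau_0\le\tau_1\le\tau_2$. At most $a$ of them are active
before $\tau_a$, and at most $2-a$ after $\tau_a+1+\eta$. It follows
that $|\tau_a-a|\le0.01+4\eta$.

Round all activation times to the nearest integer. Color a single
station by the time it uses, and a double station by the time in
$\{0,1,2\}$ that it omits. The two stations flanking a regular target
have the same color. The two flanking a special target have different
colors, since otherwise that target would be uncovered for time more
than $\frac12$. This gives a proper 3-coloring.

Thus $\opt\ge2.9997$ for colorable graphs and $\opt\le2.99$ otherwise.
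The ratio exceeds $1.003$. The last claim follows by taking $N$ large,
since $\bmax\le1/N$.
\end{proof}

\section{Discussion and Open Problems}

Theorems~\ref{thm:cube} and~\ref{thm:gap} determine when one setting per
sensor is asymptotically as good as any number of settings: exactly when
$\alpha\le d$. For $d\ge2$, and assuming $\mathrm P\ne\mathrm{NP}$, the
same condition determines when the set once problem has an asymptotic
approximation scheme. For $d=1$ and $\alpha>1$ this algorithmic question
remains open.

The main remaining question is whether \sosc\ has a PTAS for arbitrary
batteries. The proof of Theorem~\ref{thm:few} needs an empty range of
charges. A range of small total charge always exists, but discarding its
sensors may open gaps in the coverage at many different times.

We have no reason to believe that the exponent $\frac17$ in
Theorem~\ref{thm:main} is optimal. It would be interesting to find the
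true order of $\opt^*-\opt$ for $n$ unit batteries on the line, and to
decide whether the relative loss is also polynomially small in the plane
with quadratic drain.

\end{document}
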